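# Linear Error Bounds for Inexact Hypergradients without Strong Convexity or Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilevel learning, hypergradients are computed from an approximate lower-level minimizer and an approximate solution of a linear system. Ehrhardt and Roberts bounded the resulting error in terms of the two residuals. They assume a strongly convex lower level with Lipschitz second derivatives, and a Lipschitz upper-level gradient. We show that for semialgebraic and globally subanalytic problems a linear bound holds without any of these assumptions, at every parameter outside a closed null set. The Hessian may be discontinuous, singular or indefinite, and the norm of the computed adjoint vector replaces the inverse strong convexity constant. For piecewise polynomial problems we give an explicit tail bound on the constant that does not depend on the coefficients. We also prove an a priori bound in the mean. Examples show that the form of the residual, the decay of the tail and the exponential dependence on the lower-level dimension cannot be improved.

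## 1 Introduction

We study the bilevel problem

$$
\min_{\theta\in\Theta}F(\theta):=f(x^*(\theta),\theta),\qquad x^*(\theta)\in\operatorname*{arg\,min}_{x\in\mathbb R^d}g(x,\theta), \tag{1.1}
$$

where $\Theta\subset\mathbb R^n$ is open. In bilevel learning $g$ is a variational model and $f$ is a loss such as $\|x-x^\dagger\|^2$. A sum over training samples can be treated one term at a time.

The hypergradient $h^*=\nabla F(\theta)$ is usually estimated from an approximate minimizer $\tilde x$ and an approximate solution $\tilde q$ of an adjoint linear system. Let $r$ and $s$ be the residuals of these two subproblems, and let $\tilde h$ be the resulting estimate. Ehrhardt and Roberts [1] bound $\|\tilde h-h^*\|$ in terms of $r$ and $s$. Their constants involve the inverse strong convexity constant of $g$ and three Lipschitz constants. They are infinite for Huber penalties, for degenerate minimizers and for nonconvex models.

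We replace these analytic hypotheses by tameness. It holds for semialgebraic data, and for real analytic data restricted to a compact box. We prove the following.

- **An a posteriori bound** (Theorem 5). For example, if $x^*(\theta)$ is the only stationary point in a compact set $X$, then for all $\theta$ outside a closed null set,
$$
\|\tilde h-h^*\|\le C(\theta)\big((1+\|\tilde q\|)\|r\|+\|s\|\big)\qquad\text{for all }\tilde x\in X,\ \tilde q\in\mathbb R^d .
$$
No Łojasiewicz exponent appears, however degenerate the minimizer is. A version with one further term needs neither uniqueness nor compactness.
- **An explicit constant** for that version when the data are piecewise polynomial (Theorem 6). It depends only on dimensions, degrees and the number of pieces.
- **An a priori bound**, linear in the solver tolerances, that needs no continuity of the Hessian or of $\nabla f$ (Theorem 7).

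### 1.1 Existing work

Linear a priori bounds for smooth, strongly convex or contractive lower levels appear in [2, 3, 4]. The a posteriori bound of [1] drives the adaptive method of [5], and [6] proves an analogue for primal-dual differentiation. Newton-type corrections raise the order of the error [7, 8]. All of these works use an invertible, smoothly varying linearization.

Nonsmooth implicit and iterative differentiation were developed in [10, 11], using the conservative Jacobians of [9]. The closest quantitative result is that of Grazzi, Pontil and Salzo [12]. They prove a linear a priori bound for contractions that are definable and piecewise Lipschitz smooth. It holds at every parameter, in a set-valued sense, and its constant contains the inverse of an unknown radius around the exact solution. We need neither contraction nor Lipschitz smooth pieces.

Without strong convexity, [13, 14, 15] analyze particular algorithms under conditions such as convexity or the Polyak–Łojasiewicz inequality. An implicit differentiation theorem under uniform convexity is proved in [16]. We are not aware of an earlier linear residual bound for the hypergradient error that permits arbitrary degeneracy of the Hessian.

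Our tools come from tame geometry. The nearest geometric statements are Verdier's condition [17] and the strict Thom condition [18], which Loi [19] studied in o-minimal structures. These are local and have unspecified constants. Verdier's condition has been used in optimization [20], and the almost-everywhere statement in Theorem 7 is of the same type. Theorem 5(b) is related to the Bochnak–Łojasiewicz inequality [21] and to the finiteness of asymptotic critical values [22]. Lemmas 8 and 9 are variants of the classical weak-type estimate for the logarithmic derivative of a polynomial [23]. Weighting a residual by an adjoint is standard in goal-oriented error estimation [24].

### 1.2 Contributions

We analyze the same algorithm as [1]. Its error satisfies an exact identity along any curve of approximate solutions, and this identity contains no inverse Hessian. Applying it to a worst-case curve reduces the problem to estimating logarithmic derivatives in one variable. The resulting bounds are global and allow $\tilde q$ to be unbounded, which is essential at degenerate minimizers.

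There are two limitations. First, our hypotheses and those of [1] are not nested: [1] needs no tameness and applies at every parameter. Section 5 shows that neither feature survives the removal of its assumptions. Second, the explicit constant is very large. It costs $O(d\log k)$ extra digits of accuracy for polynomials of degree $k$, and this order is necessary for a constant that ignores the coefficients.

Section 2 recalls the algorithm and the geometric tools, and Section 3 derives the identity. Section 4 states and proves the bounds, and Section 5 examines their sharpness.

### 1.3 Notation

Vector norms are Euclidean, $e_j$ is the $j$th coordinate vector, and $|E|$ is the length of $E\subset\mathbb R$. The symbols $\nabla g$ and $\nabla f$ denote gradients in $x$. The Jacobians of $\nabla g$ in $x$ and $\theta$ are $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{d\times n}$. We often suppress the argument $\theta$. The symbols $\mathbb P$ and $\mathbb E$ refer to $\theta$ drawn uniformly from an arbitrary axis-parallel cube $Q\subset\Theta$ of side $\rho$.

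## 2 Background

### 2.1 Inexact implicit differentiation

The following scheme contains both the implicit function theorem approach and inexact backpropagation [1].

> **Algorithm 1.**
> 1. Compute an approximate lower-level solution $\tilde x$.
> 2. Compute an approximate solution $\tilde q$ of $A(\tilde x)^Tq=\nabla f(\tilde x)$.
> 3. Output $\tilde h:=\partial_\theta f(\tilde x)-B(\tilde x)^T\tilde q$.

The solvers are arbitrary, and the linear system need not be solvable. For any pair $(\tilde x,\tilde q)$ we put

$$
\begin{aligned}
r&:=\nabla g(\tilde x), & s&:=A(\tilde x)^T\tilde q-\nabla f(\tilde x),\\
\eta&:=\|\tilde q\|\|r\|+\|\tilde x\|\|s\|, & \Delta&:=f(\tilde x)-F(\theta).
\end{aligned} \tag{2.1}
$$

The quantities $r$, $s$ and $\eta$ are computable.

**Theorem 1** (Ehrhardt and Roberts [1]). *Let $g$ be twice continuously differentiable with $0\prec\mu I\preceq A\preceq LI$, and let $f$ be independent of $\theta$. Let $A$, $B$ and $\nabla f$ be Lipschitz in $x$ with constants $L_A$, $L_B$ and $L_{\nabla f}$. Then, with $B$ and $\nabla f$ evaluated at $\tilde x$,*

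$$
\|\tilde h-h^*\|\le\Big(\frac{L_{\nabla f}\|B\|+L_B\|\nabla f\|}{\mu^2}+\frac{L_A\|B\|\|\nabla f\|}{\mu^3}\Big)\|r\|+\frac{\|B\|}{\mu}\|s\|+\frac{L_BL_{\nabla f}}{\mu^3}\|r\|^2 .
$$

*If $\|\tilde x-x^*\|\le\varepsilon$ and $\|s\|\le\delta$, the error is $O(\varepsilon+\delta)$ as $\varepsilon,\delta\to0$.*

### 2.2 Tame problems

*Definable* means definable in a fixed o-minimal structure on the real field [25]. The structure is *polynomially bounded* if each definable function $\mathbb R\to\mathbb R$ is $O(t^N)$ at infinity for some $N$. The semialgebraic and the globally subanalytic structures are polynomially bounded. The latter contains the restrictions of real analytic functions to compact boxes, so it covers softplus and logistic models on such boxes.

We use three standard facts [25].

- **(F1)** Sets described by first-order formulas in definable data are definable. Every definable family of nonempty sets has a definable selection.
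- **(F2)** For a definable family of functions of one variable there is an $N$ with the following property. The domain of each member splits into at most $N$ points and open intervals, and on each interval the function is $C^1$, monotone and of constant sign.
- **(F3)** A definable function on an open set is $C^1$ off a closed definable null set. Boundaries of definable sets are null, and so are closures of definable null sets.

We also use a consequence of Bézout's inequality [26].

- **(F4)** Let $V\subset\mathbb C^N$ be defined by polynomials of degrees at most $d_1,\dots,d_l$, where each $d_i\ge1$. Let $V'$ be the union of its irreducible components of dimension at most $\nu$. Then the projection of $V'$ to any $\nu+1$ coordinates lies in the zero set of a nonzero polynomial of degree at most $d_1\cdots d_l$.

For real points, the polynomial in (F4) can be taken real by passing to its real or imaginary part.

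Let $X\subset\mathbb R^d$ contain all the lower-level points under consideration; $X=\mathbb R^d$ is allowed. From now on $x^*:\Theta\to X$ may be any selection of stationary points of $g$, and $F(\theta)=f(x^*(\theta),\theta)$.

**Assumption 2.** The sets $X,\Theta$ and the maps $g,\nabla g,A,B,f,\nabla f,\partial_\theta f,x^*$ are definable. Along every definable curve $(x(t),\theta(t))$ in $X\times\Theta$, for all but finitely many $t$,

$$
\frac{d}{dt}\nabla g=Ax'+B\theta',\qquad \frac{d}{dt}f=\nabla f^Tx'+\partial_\theta f^T\theta'. \tag{2.2}
$$

Classical derivatives satisfy (2.2). When $\nabla g$ and $f$ are only locally Lipschitz and definable, so do definable selections of their Clarke Jacobians or of other conservative Jacobians [9]. By (F3), $F$ is $C^1$ on a definable open set $U\subset\Theta$ of full measure. There we set $h^*=\nabla F(\theta)$.

For explicit constants we use a more concrete class.

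**Assumption 3.** Assumption 2 holds with semialgebraic data. There are $S$ pairs of polynomials $(g^i,f^i)$ in $(x,\theta)$, of degree at most $k$, where $k\ge2$. At each point, the values of $\nabla g,A,B,f,\nabla f,\partial_\theta f$ agree with those computed from one of these pairs.

In this case $F$ is semialgebraic, so a nonzero polynomial vanishes on its graph. We write $D_F$ for the least degree of such a polynomial.

## 3 An error identity

We let the output of Algorithm 1 move along a curve as one parameter varies.

**Lemma 4.** *Suppose Assumption 2 holds. Let $t\mapsto(\tilde x(t),\tilde q(t))\in X\times\mathbb R^d$ be definable, on a set where $\theta(t)=\theta_0+te_j\in U$. Then for all but finitely many $t$,*

$$
\tilde h_j-h_j^*=\Delta'-\tilde q^Tr'+s^T\tilde x'. \tag{3.1}
$$

*If $|\tilde h_j-h_j^*|>\lambda(\eta+|\Delta|)$ at such a $t$, then $|\phi'(t)|>\lambda|\phi(t)|$ for one of the $2d+1$ functions*

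$$
\phi\in\{\Delta,\ r_1,\dots,r_d,\ \tilde x_1,\dots,\tilde x_d\}. \tag{3.2}
$$

*Proof.* By (2.2), $r'=A\tilde x'+Be_j$ and $\Delta'=\nabla f^T\tilde x'+\partial_{\theta_j}f-h_j^*$. Hence

$$
\Delta'-\tilde q^Tr'=(\partial_{\theta_j}f-\tilde q^TBe_j)-h_j^*-(A^T\tilde q-\nabla f)^T\tilde x',
$$

which is (3.1). If all the functions (3.2) satisfy $|\phi'|\le\lambda|\phi|$, then $\|r'\|\le\lambda\|r\|$ and $\|\tilde x'\|\le\lambda\|\tilde x\|$. The right side of (3.1) is then at most $\lambda(|\Delta|+\eta)$ in absolute value. ∎

**Remark 1.** The proof uses no relation between $F$ and $g$. The lemma remains true for any definable $F$, with $h^*=\nabla F$ and $\Delta=f(\tilde x)-F$.

**Remark 2.** We apply the lemma to worst-case pairs. The actual solver therefore need not be definable, continuous in $\theta$ or deterministic.

## 4 A priori and a posteriori error analysis

None of the following three theorems assumes convexity or any continuity of $A$, $B$ or $\nabla f$.

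**Theorem 5** (A posteriori bound). *Suppose Assumption 2 holds in a polynomially bounded structure. Then there are a constant $K>0$, a closed definable null set $\Sigma\subset\mathbb R^n$ and a function $M:\Theta\setminus\Sigma\to[0,\infty)$ with the following properties.*

*(a) For every $\theta\in\Theta\setminus\Sigma$ and every $(\tilde x,\tilde q)\in X\times\mathbb R^d$,*

$$
\|\tilde h-h^*\|\le M(\theta)\,(\eta+|\Delta|). \tag{4.1}
$$

*Moreover, for all $\lambda>0$,*

$$
M(\theta)\le\frac{\sqrt n\,K}{\operatorname{dist}(\theta,\Sigma)},\qquad \mathbb P[M>\lambda]\le\frac{n^{3/2}K}{\rho\lambda}. \tag{4.2}
$$

*(b) For every $\theta\in\Theta$ there is a $\Delta_0(\theta)>0$ such that $|\Delta|\le\Delta_0(\theta)$ implies $|\Delta|\le2K\eta$. For such pairs and $\theta\notin\Sigma$, we thus have $\|\tilde h-h^*\|\le(1+2K)M(\theta)\eta$.*

*(c) Let $\theta\in\Theta\setminus\Sigma$. Suppose that $X$ is compact, that $f$ and $\nabla g$ are continuous in $x$, and that $x^*(\theta)$ is the only stationary point in $X$. Then there is a $C(\theta)<\infty$ such that, for all $(\tilde x,\tilde q)\in X\times\mathbb R^d$,*

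$$
\|\tilde h-h^*\|\le C(\theta)\big((1+\|\tilde q\|)\|r\|+\|s\|\big).
$$

**Theorem 6** (Explicit constant). *Under Assumption 3, Theorem 5 holds with*

$$
K=21\,S\,(2d+1)\big(kD_F^2(2k+1)^{2d}\big)^5. \tag{4.3}
$$

*It holds with $K=S^{11}(2k)^{21(d+1)}$ in either of the following cases:*

*(i) $A(x^*(\theta))$ is invertible for every $\theta$;*

*(ii) $g$ and $f$ are polynomials, $S=1$, and $x^*(\theta)$ is the unique global minimizer of $g(\cdot,\theta)$ on $\mathbb R^d$ for every $\theta$.*

**Theorem 7** (A priori bound). *Suppose Assumption 2 holds in any o-minimal structure. Let $X$ be bounded, and let $f$ and $\nabla g$ be Lipschitz in $x$, uniformly in $\theta$. Let $\mathcal E(\theta)$ be the supremum of $\|\tilde h-h^*\|$ over all pairs with*

$$
\|\tilde x-x^*\|\le\varepsilon,\qquad\|s\|\le\delta,\qquad\|\tilde q\|\le\beta,
$$

*where an empty supremum is zero. There is a constant $C$, independent of $\varepsilon,\delta,\beta$ and $Q$, such that*

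$$
\mathbb E[\mathcal E]\le\frac C\rho\big((1+\beta)\varepsilon+\delta\big). \tag{4.4}
$$

*For fixed $\beta$ and almost every $\theta$, $\mathcal E(\theta)=O(\varepsilon+\delta)$ as $\varepsilon,\delta\to0$.*

If $\|A^{-1}\|\le1/\mu$ and $\nabla f$ is bounded, the restriction on $\tilde q$ is automatic, because $\|\tilde q\|\le(\|\nabla f\|+\delta)/\mu$. Theorem 7 then gives the a priori rate of Theorem 1 without $L_A$, $L_B$ or $L_{\nabla f}$.

**Remark 3.** The proofs of Theorems 5 and 7 do not use that $\nabla g$ is a gradient. It can be replaced by any definable map that vanishes at $x^*$ and satisfies (2.2). An example is the proximal gradient residual of a constrained or nonsmooth convex problem.

### 4.1 Proofs of Theorems 5, 6 and 7

We begin with two estimates for logarithmic derivatives.

**Lemma 8.** *For each definable family of functions of one variable in a polynomially bounded structure, there is a $C$ such that*

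$$
\big|\{t:|\phi'(t)|>\lambda|\phi(t)|\}\big|\le C/\lambda
$$

*for every member $\phi$ and every $\lambda>0$.*

*Proof.* Enlarge the family to contain all the functions $t\mapsto c\,\phi(t_0+bt)$ with $b,c\ne0$. It remains definable, and it now suffices to treat $\lambda=1$.

Apply (F2) to the restrictions of the members to the sets in question. Apart from finitely many points, each set consists of at most $N$ open intervals. On each interval $\phi$ is $C^1$ and nonzero, and $\phi'/\phi$ stays either above $1$ or below $-1$.

Suppose the lengths of these intervals are unbounded. Then for every $\ell>0$ some member is $C^1$ on $[0,\ell]$, with $\phi(0)=1$ and $\phi'>\phi$ there. By (F1) we can choose such a member $\phi_\ell$ definably in $\ell$. The definable function $\ell\mapsto\phi_\ell(\ell)$ is at least $e^\ell$, which contradicts polynomial boundedness. ∎

**Lemma 9.** *Let $\phi$ be semialgebraic, and let $p\ne0$ be a polynomial of degree at most $D$, where $D\ge1$. If $p(t,\phi(t))=0$ for all but finitely many $t$ in the domain of $\phi$, then*

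$$
\big|\{t:|\phi'(t)|>\lambda|\phi(t)|\}\big|\le12D^5/\lambda .
$$

*Proof.* Write $p=\sum_{i=0}^Da_i(t)y^i$, omitting the terms with $a_i\equiv0$. After deleting finitely many points from the set in question, we may assume that on it $\phi$ is $C^1$ and nonzero, $p(t,\phi)=0$, and no $a_i$ vanishes.

At each such $t$, the at most $D+1$ nonzero numbers $a_i\phi^i$ sum to zero. Let $i$ and $j$ index the largest and the second largest in absolute value. Then $\omega_{ij}:=a_j\phi^j/(a_i\phi^i)$ satisfies $1/D\le|\omega_{ij}|\le1$. Since $|i-j|\ge1$,

$$
\Big|\frac{\phi'}{\phi}\Big|\le\Big|\frac{\omega_{ij}'}{\omega_{ij}}\Big|+\Big|\frac{a_i'}{a_i}\Big|+\Big|\frac{a_j'}{a_j}\Big| .
$$

Thus one of the three terms on the right exceeds $\lambda/3$.

The inequality $|a_i'/a_i|>\lambda/3$ can hold only within distance $3D/\lambda$ of a complex root of $a_i$. For each $i$ this gives a set of length at most $6D^2/\lambda$.

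Now fix $i\ne j$. If $\omega_{ij}(t)=c$, then $(t,\phi(t))$ is a common zero of $p$ and $G_c:=a_jy^j-ca_iy^i$. Irreducible factors of $p$ that divide $a_iy^i$ do not vanish at this point. Every other factor divides $G_c$ for at most one $c$. By Bézout's theorem, $\omega_{ij}$ therefore takes all but finitely many values at most $D^2$ times. A change of variables gives

$$
\int_{\{1/D\le|\omega_{ij}|\le1\}}\Big|\frac{\omega_{ij}'}{\omega_{ij}}\Big|\,dt\le2D^2\ln D .
$$

On this domain the integrand exceeds $\lambda/3$ on a set of length at most $6D^2\ln D/\lambda$.

Sum over the at most $D+1$ indices and $D(D+1)$ ordered pairs. Using $\ln D\le D-1$, the total length is at most

$$
\frac{6D^2(D+1)(1+D\ln D)}{\lambda}\le\frac{6D^2(D^3+1)}{\lambda}\le\frac{12D^5}{\lambda}.\qquad∎
$$

For $\theta\in U$, define the best constant for the $j$th component of the error:

$$
M_j(\theta):=\inf\big\{\lambda>0:\ |\tilde h_j-h_j^*|\le\lambda(\eta+|\Delta|)\ \text{ for all }(\tilde x,\tilde q)\in X\times\mathbb R^d\big\}\in[0,\infty].
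$$

This function is definable by (F1).

**Lemma 10.** *Suppose Assumption 2 holds in a polynomially bounded structure, and let $F$ be any definable function, as in Remark 1. There is a $K$ such that, for all $\theta_0$, $j$ and $\lambda>0$,*

$$
\big|\{t:\theta_0+te_j\in U,\ M_j(\theta_0+te_j)>\lambda\}\big|\le K/\lambda. \tag{4.5}
$$

*Under Assumption 3, with $F$ semialgebraic, $K$ can be taken as in (4.3).*

*Proof.* Call the set $E$. For $t\in E$ choose a pair with $|\tilde h_j-h_j^*|>\lambda(\eta+|\Delta|)$, definably in $(t,\theta_0,\lambda)$. The functions (3.2) then form a definable family indexed by $(\theta_0,\lambda)$. Lemmas 4 and 8 give $|E|\le(2d+1)C/\lambda$.

For the explicit constant we need a selection of controlled degree. We construct it with the usual deformation of the critical point method [27].

*Step 1: reduction to one piece.* Define $M_j^i$ from the polynomial pair $(g^i,f^i)$ on $\mathbb R^d$, keeping the same $F$. Then $M_j\le\max_iM_j^i$. It suffices to treat one polynomial pair with $X=\mathbb R^d$, and to multiply the result by $S$.

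*Step 2: the selection.* Write $w=(\tilde x,\tilde q)\in\mathbb R^{2d}$ and $\theta=\theta_0+te_j$. Introduce variables $u$ and $v$ that stand for $F$ and $h_j^*$, and put

$$
P(t,u,v,w):=(\tilde h_j-v)^2-\lambda^2\big((f-u)^2+\|\tilde q\|^2\|r\|^2+\|\tilde x\|^2\|s\|^2\big).
$$

Since $r$, $s$ and $\tilde h$ have degree at most $k-1$, the polynomial $P$ has degree at most $2k$.

Fix $\sigma>0$. For each $t$ with $\theta\in U$, choose semialgebraically a global maximizer $w(t)$ of

$$
P(t,F(\theta),h_j^*,w)-\sigma\sum_{i=1}^{2d}w_i^{2k+2}.
$$

One exists because this expression tends to $-\infty$ as $\|w\|\to\infty$. Let $E_\sigma$ be the set of $t$ at which the maximum is positive. As $\sigma\downarrow0$ these sets increase. Their union contains $E$, because at each $t\in E$ some $w$ has $P>0$.

On $E_\sigma$ we have $P>0$ at $w(t)$, and hence

$$
|\tilde h_j-h_j^*|>\frac{\lambda}{\sqrt3}(\eta+|\Delta|). \tag{4.6}
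$$

*Step 3: the degree of the selection.* There is a nonzero polynomial $p(t,u)$ of degree at most $D_F$ with $p(t,F(\theta))=0$ whenever $\theta\in U$. To obtain it, restrict a polynomial of degree $D_F$ that vanishes on the graph of $F$. If this restriction is identically zero, take instead a limit of normalized restrictions to nearby parallel lines. The limit has the required property because $F$ is continuous on the open set $U$.

We may take $p$ square-free. It depends on $u$ unless the line misses $U$, in which case there is nothing to prove.

Let $\phi$ be one of the functions (3.2) along the selection. It is the value of a polynomial $\Phi(t,u,w)$ of degree at most $k$. The point $(t,F(\theta),h_j^*,w(t),\phi(t))$ solves the system

$$
p=0,\qquad\partial_tp+v\,\partial_up=0,\qquad(2k+2)\sigma w_i^{2k+1}=\partial_{w_i}P\quad(1\le i\le2d),\qquad y=\Phi
$$

in the unknowns $(t,u,v,w,y)$.

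For all but finitely many $t\in\mathbb C$, the polynomial $p(t,\cdot)$ is nonzero and has simple roots. The first two equations then leave finitely many pairs $(u,v)$. For each pair there are finitely many $w$, because the leading forms $w_i^{2k+1}$ have no nontrivial common zero. Hence each irreducible component of the solution set either has dimension at most one or lies over a single value of $t$.

By (F4), $\phi$ satisfies the hypothesis of Lemma 9 with $D=kD_F^2(2k+1)^{2d}$. Now (4.6) and Lemmas 4 and 9 give

$$
|E_\sigma|\le12\sqrt3\,(2d+1)D^5/\lambda .
$$

Let $\sigma\downarrow0$ and use $12\sqrt3<21$. ∎

**Lemma 11.** *In cases (i) and (ii) of Theorem 6, $D_F\le Sk(k+1)^d$.*

*Proof.* In case (i), each point $(\theta,x^*(\theta),F(\theta))$ lies on one of the varieties $\{\nabla g^i=0,\ u=f^i\}$, at a point where the Hessian of $g^i$ in $x$ is invertible. By the implicit function theorem, it lies on a component of dimension $n$. Apply (F4) to the projection to $(\theta,u)$, and multiply the $S$ resulting polynomials.

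In case (ii), let $m$ be the even integer with $k<m\le k+2$. For $\sigma>0$, let $x_\sigma(\theta)$ minimize $g+\sigma\sum_ix_i^m$. Comparison with $x^*$ shows that $\sum_i(x_\sigma)_i^m\le\sum_i(x_i^*)^m$, and that $g(x_\sigma)\to g(x^*)$ as $\sigma\downarrow0$. By uniqueness, $x_\sigma(\theta)\to x^*(\theta)$ for each $\theta$.

The equations $m\sigma x_i^{m-1}+\partial_{x_i}g=0$ and $u=f$ have finitely many complex solutions for each $\theta\in\mathbb C^n$. By (F4), a nonzero polynomial $p_\sigma$ of degree at most $k(k+1)^d$ vanishes at all the points $(\theta,f(x_\sigma(\theta),\theta))$. Normalize its coefficient vector and pass to a convergent subsequence as $\sigma\downarrow0$. The limit is nonzero and vanishes on the graph of $F$. ∎

The three theorems now follow.

*Proof of Theorem 5.* We take $K$ to be the larger of the constants from the two applications of Lemma 10 below.

(a) By Lemma 10 and Fubini's theorem, $\mathbb P[M_j>\lambda]\le K/(\rho\lambda)$. In particular, the definable set $\{M_j=\infty\}$ is null. Put $M=\sqrt n\max_jM_j$. Then (4.1) holds wherever $M$ is finite, and a union bound gives the second inequality in (4.2).

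By (F3), we can choose a nonempty closed definable null set $\Sigma$ such that:

- it contains $\partial\Theta$ and $\Theta\setminus U$;
- each $M_j$ is finite and $C^1$ on $\Theta\setminus\Sigma$;
- it contains the boundary of each set $\{\partial_{\theta_j}M_j>0\}$.

Let $\theta\in\Theta\setminus\Sigma$ and $\ell=\operatorname{dist}(\theta,\Sigma)$. The function $t\mapsto M_j(\theta+te_j)$ is monotone on $(-\ell,\ell)$, so it is at least $M_j(\theta)$ on an interval of length $\ell$. By (4.5), $\ell\le K/\lambda$ whenever $0<\lambda<M_j(\theta)$. This proves the first inequality in (4.2).

(b) Add a parameter $t\in\mathbb R$ on which $g$ and $f$ do not depend. Apply Lemma 10 in the direction of $t$, with $F$ replaced by $(\theta,t)\mapsto t$. The corresponding component of $\tilde h-h^*$ is always $-1$. Hence, for every $\theta\in\Theta$ and $\lambda>0$,

$$
\big|\{t:\ \lambda(\eta+|f(\tilde x)-t|)<1\text{ for some pair }(\tilde x,\tilde q)\}\big|\le K/\lambda. \tag{4.7}
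$$

Now return to the original $F$, and suppose that no $\Delta_0(\theta)$ exists. Consider the values of $\Delta$ at pairs with $|\Delta|>2K\eta$. They form a definable set of nonzero numbers that accumulates at $0$. This set therefore contains an interval $I$ of the form $(0,t_0)$ or $(-t_0,0)$.

Take $\lambda=2K/t_0$. For each $t\in F(\theta)+I$, some pair has $f(\tilde x)=t$ and $\lambda\eta<|\Delta|/t_0<1$. So (4.7) gives $t_0\le K/\lambda=t_0/2$, a contradiction.

(c) On the compact set $\{\tilde x\in X:|\Delta|\ge\Delta_0(\theta)\}$ the residual $r$ does not vanish. Hence $|\Delta|\le c\|r\|$ there for some $c$. Together with (b), this gives $|\Delta|\le2K\eta+c\|r\|$ for all pairs. Insert this in (4.1) and use that $X$ is bounded. ∎

*Proof of Theorem 6.* Both applications of Lemma 10 above admit the constant (4.3), since the graph of the auxiliary function in (b) is a hyperplane. In cases (i) and (ii), Lemma 11 and the inequality $(k+1)(2k+1)\le(2k)^2$ bound (4.3) by

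$$
21(2d+1)S^{11}k^{15}(2k)^{20d}\le S^{11}(2k)^{21(d+1)} .\qquad∎
$$

*Proof of Theorem 7.* Let $L$ bound both Lipschitz constants and $\sup_X\|x\|$. Every admissible pair then has $|\Delta|\le L\varepsilon$, $\|r\|\le L\varepsilon$ and $\|\tilde x\|\le L$.

Let $\mathcal E_j$ be the supremum of $|\tilde h_j-h_j^*|$ over admissible pairs. Fix a line in direction $e_j$ and a number $\Lambda>0$. Wherever $\mathcal E_j>0$ on this line, choose an admissible pair with

$$
|\tilde h_j-h_j^*|\ge\tfrac12\min(\mathcal E_j,\Lambda),
$$

definably in $t$, the line and $(\varepsilon,\delta,\beta,\Lambda)$.

By (F2), each function (3.2) satisfies $\int|\phi'|\le2N\sup|\phi|$, with $N$ independent of all these parameters. Integrating (3.1) gives

$$
\int\min(\mathcal E_j,\Lambda)\,dt\le4NL(\varepsilon+d\beta\varepsilon+d\delta).
$$

Let $\Lambda\to\infty$, apply Fubini's theorem and sum over $j$. This proves (4.4).

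Finally, fix $\beta$ and take $\varepsilon=\delta=\sigma$. By (F2), $\mathcal E(\theta)/\sigma$ has a limit in $[0,\infty]$ as $\sigma\downarrow0$. By (4.4) and Fatou's lemma, this limit is finite almost everywhere. The last assertion follows because $\mathcal E$ is nondecreasing in $\varepsilon$ and $\delta$. ∎

### 4.2 Specialized bounds

The numbers $\Delta_0(\theta)$ and $C(\theta)$ in Theorem 5 are not explicit. However, any computable bound on $|\Delta|$ turns (4.1) and Theorem 6 into a fully computable certificate.

**Corollary 12.** *Suppose Assumption 3 holds with $X=\mathbb R^d$ and $f=\|x-x^\dagger\|^2$. Consider either of the following cases.*

- *The function $g$ is $\mu$-strongly convex in $x$ and $A\succeq\mu I$. Put $\tilde\varepsilon=\|r\|/\mu$.*
- *The function $g$ is a polynomial, convex in $x$ with a unique minimizer, and $S=1$. Put $\tilde\varepsilon=(k-1)^2\|r\|/\lambda_{\min}(A(\tilde x))$, or $\tilde\varepsilon=\infty$ if $A(\tilde x)$ is singular.*

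*Let $0<\pi<1$. With probability at least $1-\pi$ over $\theta$, all pairs $(\tilde x,\tilde q)$ simultaneously satisfy*

$$
\|\tilde h-h^*\|\le\frac{n^{3/2}S^{11}(2k)^{21(d+1)}}{\pi\rho}\Big(\eta+\|\nabla f(\tilde x)\|\tilde\varepsilon+\tilde\varepsilon^2\Big).
$$

*Proof.* Put $z=\tilde x-x^*$. Since $|\Delta|\le\|\nabla f(\tilde x)\|\|z\|+\|z\|^2$, by Theorems 5 and 6 it suffices to show that $\|z\|\le\tilde\varepsilon$. In the first case this follows from strong convexity.

In the second case, $\psi(t)=z^T\nabla g(x^*+tz)$ is a polynomial of degree at most $k-1$. It is nondecreasing on $[0,1]$, from $0$ to $z^Tr$. The Markov brothers' inequality states that $|p'|\le2(\deg p)^2\max_{[0,1]}|p|$ on $[0,1]$. Applied to $\psi-z^Tr/2$, it gives

$$
z^TA(\tilde x)z=\psi'(1)\le(k-1)^2z^Tr ,
$$

and so $\|z\|\le\tilde\varepsilon$. ∎

A similar comparison of pointwise and averaged Hessians of convex polynomials is used in [28]. In the first case, the certificate involves none of $L_A$, $L_B$ and $\|B\|$. For fixed $\|\nabla f(\tilde x)\|$, its term linear in $\|r\|$ scales as $\mu^{-1}$, compared with $\mu^{-3}$ in Theorem 1. In the second case it involves no global analytic constant at all.

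It remains to check that the right side of (4.1) can be made small at a degenerate minimizer. We use the known device of adding a small multiple of $f$ to $g$; see, for example, [13].

**Proposition 13.** *In the setting of Theorem 5, fix $\theta\in\Theta\setminus\Sigma$. Let $X$ be compact, and let $f$ and $g$ be $C^2$ in $x$, with $A$ and $\nabla f$ the classical derivatives. Suppose the minimizers of $g$ on $X$ are interior points, and $F(\theta)$ is the least value of $f$ among them.*

*Let $x_\tau$ be a definable branch of minimizers of $g+\tau f$ on $X$. Then $x_\tau$ converges, as $\tau\downarrow0$, to a minimizer $x_0$ of $g$ with $f(x_0)=F(\theta)$. For small $\tau$ the system*

$$
\big(A(x_\tau)+\tau\nabla^2f(x_\tau)\big)q=\nabla f(x_\tau)
$$

*is solvable. With $\tilde x=x_\tau$ and $\tilde q$ its minimum-norm solution,*

$$
\|\tilde h-h^*\|\le M(\theta)(\eta+|\Delta|)=O(\|\tilde x-x_0\|).
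$$

*Proof.* A bounded definable curve has a limit $x_0$. The inequality $g(x_\tau)+\tau f(x_\tau)\le\min_Xg+\tau F(\theta)$ shows that $x_0$ minimizes $g$ and that $f(x_\tau)\le F(\theta)$. Hence $f(x_0)=F(\theta)$ and $|\Delta|=O(\|x_\tau-x_0\|)$.

For small $\tau$ we have $\nabla g(x_\tau)+\tau\nabla f(x_\tau)=0$. Differentiating in $\tau$ shows that $-x_\tau'$ solves the system, so $\|\tilde q\|\le\|x_\tau'\|$. Also $r=-\tau\nabla f$ and $s=-\tau\nabla^2f\,\tilde q$. Thus $\eta=O(\tau\|x_\tau'\|)$.

Let $\phi$ be a component of $x_\tau-x_0$, and let $C>0$ be its constant in Lemma 8. The inequality $\tau|\phi'|>2C|\phi|$ cannot hold on a whole interval $(0,\tau_0)$, as one sees by taking $\lambda=2C/\tau_0$. By (F2), it therefore fails for all small $\tau$. Hence $\tau\|x_\tau'\|=O(\|x_\tau-x_0\|)$. ∎

If $X$ and $g$ are convex and $f$ is a squared loss, then $x_\tau$ is unique and the system is positive definite. The solvers used in [1] then apply to both steps.

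## 5 Sharpness of the bounds

### 5.1 Form of the residual

Let $g_0$ and $f_0$ be any polynomials, and fix a minimizer $y^*$ of $g_0$. Take as parameter a matrix $T$ with $\|T-I\|_{\mathrm{op}}<1/2$, and put

$$
g(x,T)=g_0(Tx),\qquad f(x,T)=f_0(Tx),\qquad x^*(T)=T^{-1}y^* .
$$

Then $F$ is constant, so $h^*=0$.

The function $f-q^T\nabla g$ depends only on $(Tx,Tq)$. Its gradients in $x$, $q$ and $T$ are $-s$, $-r$ and $\tilde h$. The chain rule therefore gives

$$
\tilde h-h^*=-T^{-T}\big(s\tilde x^T+r\tilde q^T\big).
$$

Whenever one of the two residuals vanishes, the Frobenius norm of this error lies between $\frac23\eta$ and $2\eta$. So each term of $\eta$ is attained up to a constant, for every $g_0$, $f_0$ and $T$.

In particular, the weight $\|\tilde q\|$ cannot be omitted. Take $g_0(y)=y_1^4+y_2^2$ and $f_0(y)=y_1$. Let $T\tilde x=(\sigma,\sigma)$ and solve the linear system exactly. As $\sigma\downarrow0$ we have $\tilde x\to x^*$ and $r\to0$, but the error grows like $1/\sigma$ at every $T$.

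The term $|\Delta|$ cannot be omitted from the global bound (4.1) either. For $g=\frac12(x-\theta)^2$, $f=\frac12x^2$ and $\tilde x=\tilde q=0$, we have $\eta=0$ while the error is $|\theta|$.

### 5.2 Size of the constant

An exceptional set is needed even for well-conditioned problems. Take $\Theta=(-1,1)$, $f=x$ and

$$
g=\tfrac12x^2+\tfrac12\max(x,0)^2-\theta x .
$$

For $\theta>0$ we have $x^*=\theta/2$ and $h^*=1/2$. The pair $(\tilde x,\tilde q)=(-\theta,1)$ gives $\tilde h=1$ and $\eta+|\Delta|=7\theta/2$. Thus $M(\theta)\ge1/(7\theta)$. Both rates in (4.2) are attained, and $M$ need not be integrable.

For the dependence on $d$ and $k$, let $k=2m\ge4$, $\Theta=(0,1)$, $f=x_d$ and

$$
g=\tfrac12(\theta x_1-1)^2+\tfrac12\sum_{i=2}^d(x_i-x_{i-1}^m)^2 .
$$

The minimizer $x_i^*=\theta^{-m^{i-1}}$ is unique and has an invertible Hessian. Moreover $\|x^*\|\le\sqrt d\,F$ and $|h^*|=m^{d-1}F/\theta$.

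Take $\tilde x=x^*$ and $\tilde q=(1-\delta)A^{-1}\nabla f$, with $\delta>0$ arbitrarily small. Then $\Delta=0$, $\eta=\delta\|x^*\|$, and the error is $\delta|h^*|$. Hence $M(\theta)\ge m^{d-1}/(\sqrt d\,\theta)$, and the tail bound in (4.2) forces

$$
K\ge(k/2)^{d-1}/\sqrt d .
$$

Together with Theorem 6, this shows that the best constant in case (ii) is $k^{\Theta(d)}$ for $k\ge4$ and $d\ge2$.

### 5.3 Role of tameness

Take $X=[-1,1]$, $\Theta=(2,3)$, $f=x$ and $g=|x|^{1+\theta}/(1+\theta)$. This adapts the variable-exponent obstruction to the strict Thom condition in [19]. Here $h^*=0$. For $\tilde x>0$ and an exact linear solve,

$$
\tilde h=-\tilde x\ln\tilde x/\theta,\qquad\eta+|\Delta|=(1+1/\theta)\tilde x .
$$

So (4.1) fails at every $\theta$, for every finite $M(\theta)$. Miller [29] proved that an o-minimal structure on the real field either is polynomially bounded or defines the exponential function. Theorem 5 therefore holds in an o-minimal structure if and only if that structure is polynomially bounded.

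Theorem 7 also fails without definability, even under strong convexity. Let $a:\mathbb R\to[1,2]$ be continuous with unbounded difference quotients at every point, such as a rescaled Weierstrass function. Put $\nabla g=\int_0^xa-\theta$ and $f=x$. An exact linear solve gives

$$
\tilde h-h^*=1/a(\tilde x)-1/a(x^*),
$$

which is not $O(|\tilde x-x^*|)$ at any $\theta$.

## 6 Conclusion

For semialgebraic and globally subanalytic bilevel problems, the error of inexact implicit differentiation is controlled linearly by an adjoint-weighted residual and the upper-level value gap, outside a closed null set of parameters. The value gap can be dropped once it is small. Strong convexity and Lipschitz second derivatives are not needed, and for piecewise polynomial problems the constant has an explicit tail bound independent of the coefficients. That bound is necessarily exponential in the lower-level dimension. It remains open which models used in practice admit a polynomial one.
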